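# On denoising rates, data moments and the cost of learning deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for backpropagation suggest that thin networks, small input moments and heavy denoising make training easier. These bounds concern stationary points, and do not say how hard it is to match the *best* network. We determine that cost up to polylogarithmic factors in the exponent. Consider dropout networks of depth $L$ and polynomial width whose first weight matrix has rank $k$. Each input feature is kept with probability $\zeta$, and $\rho=\zeta/(1-\zeta)$. The inputs have at most $s$ nonzero features and dependence $\kappa$, and the labels are arbitrary. We show that the data moments of order about
$$D^*=\min\{\zeta s,\ \sqrt{\rho skL},\ \rho\kappa kL\}$$
determine the whole loss landscape. Stochastic gradients on a convex surrogate then match the globally optimal network in time $\exp\tilde O(D^*)$. This holds for ReLU networks with arbitrary weights and for box-constrained sigmoid networks. All three terms are necessary: for the moment order, for statistical query algorithms, and, if noisy parity is nearly exponentially hard, for all algorithms.

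## I. Introduction

Randomly erasing features is one of the standard devices of deep learning. It is called denoising when applied to the inputs [2] and dropout when applied throughout the network [3]. Its statistical role as a regularizer has been studied in detail [4], [5]. Its computational role is less clear. Learning even shallow networks is hard in the worst case, and one would like to know how much of this hardness survives the noise.

Ithapu, Ravi and Singh [1] asked how the architecture, the denoising rate and the moments of the data jointly govern learnability. They studied the expected gradient norm of randomly stopped stochastic gradients (RSG) [6]. Their bounds favor thin networks, small moments and strong corruption. However, a small gradient need not mean a small loss, and upper bounds alone cannot show that a design choice matters. We take up their question for the global optimum. How many moments of the data must one know to tell which network is best? How long does it take to predict as well as that network? Which structural parameters control the answers?

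*Overview:* One number answers all three questions:
$$D^*=\min\Big\{\zeta s,\ \sqrt{\rho\,s\,kL},\ \rho\,\kappa\,kL\Big\},\qquad \rho=\frac{\zeta}{1-\zeta}.\tag{1}$$
The architecture enters through the product of first-layer rank and depth. The data enter through the sparsity $s$ and a dependence parameter $\kappa$.

For example, let $\zeta=1/2$ and assume nothing about the distribution of the $d$ inputs. The cost is then $\exp\tilde\Theta(\sqrt{dkL})$. Without denoising it is $\exp\tilde\Theta(d)$, already at rank one and depth four.

The **contributions** are as follows. **(a)** Moments of order $\tilde O(D^*)$ determine the dropout loss of every network in the class. **(b)** RSG on these moments matches the best network in time $\exp\tilde O(D^*)$, with no assumption on the labels. **(c)** Both bounds are optimal in $k$, $L$, $\zeta$, $s$ and $\kappa$ simultaneously. The lower bound survives dropout in every hidden layer and unlimited unsupervised pretraining.

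### A. Related Work

The closest results belong to smoothed agnostic learning, introduced by Chandrasekaran et al. [7]. There the learner competes with the best low-dimensional concept evaluated on inputs with added Gaussian noise. Koehler and Wu [8] improved the running time and covered sub-exponential inputs. The third term of (1) is a counterpart of their sub-Gaussian bound. Diakonikolas and Kane [9] gave statistical query lower bounds for halfspaces in this model.

For discrete noise, Kou and Meka [10] learn a single halfspace under bit flips of rate $\sigma$ in time $d^{\mathrm{poly}(1/\sigma\epsilon)}$, for strictly sub-exponential inputs. Their bound is polynomial for fixed $\epsilon$, which ours is not. Ours covers deep networks and every input distribution, and its exponent is polylogarithmic in $1/\epsilon$. Subexponential algorithms have recently appeared for functions of halfspaces without noise [11], [12]. The networks considered here contain all parities, so the hardness of noisy parity rules out such algorithms for them.

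Several of our tools are borrowed.

- Polynomial regression, and hardness via parities, follow Kalai et al. [13]. Moment matching is used for learning in [14].
- Our waves are instances of the Fourier shapes of Gopalan, Kane and Meka [15], who also exploit the small Fourier norm of thresholds. Noisy products are studied in [16].
- The cutoff step in Theorem III.1 is in the spirit of Sherstov's extension theorem [17].
- The lower bound adapts bit extraction [18] and the statistical query argument of [19].

## II. Preliminaries

### A. Notation

The input is $\mathbf x\in Q^d$, where $d\ge2$ and $Q\subset[0,1]$ is a set of $q$ levels containing $0$ and $1$. The label is $y\in[0,1]$. We write $Q^d_s$ for the inputs with at most $s$ nonzero coordinates, where $1\le s\le d$. An $L$-layer network computes $\mathbf h^0=\mathbf x$ and
$$\mathbf h^l=\varphi\big(\mathbf W_l(\mathbf h^{l-1}*\mathbf z^l)+\mathbf c_l\big)\quad(l<L),\qquad \hat y=\sigma\big(\mathbf W_L(\mathbf h^{L-1}*\mathbf z^L)+c_L\big).$$
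Here $*$ is the entrywise product and $\sigma$ is the sigmoid. The masks $\mathbf z^l$ have independent Bernoulli$(\zeta_l)$ entries, and $\zeta=\zeta_1\in(0,1]$. When $\zeta=1$ we set $\rho=\infty$. The objective, as in [1], is
$$f(\mathbf W)=\mathbb E_{\mathbf x,y,\mathbf z}(y-\hat y)^2 .$$

We require hidden widths at most $m$ and $\operatorname{rank}\mathbf W_1\le k$, where $1\le k\le d$. A first layer of $k$ units is a special case. The class $\mathcal N$ is either of the following.

- **ReLU $L$-NN:** $\varphi(a)=\max(a,0)$, with arbitrary real weights and biases.
- **Sigmoid $L$-NN:** $\varphi=\sigma$, with the entries of $\mathbf W_2,\dots,\mathbf W_L$ in $[-w_m,w_m]$, where $w_m\ge1$. The matrix $\mathbf W_1$ and all biases are otherwise unrestricted.

Put $f^*=\inf_{\mathcal N}f$ and $F_i(\mathbf x)=\mathbb E_{\mathbf z}\,\hat y^{\,i}$. Thus $F_1$ is the prediction of the dropout ensemble. Let $\ell=\ln(3d)$ and $\Lambda=\ln(3dqmLw_m)$, omitting $w_m$ for ReLU. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\Lambda$ and $\ln(1/\epsilon)$.

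**Definition 1 (Order and moments).** A function on $Q^d$ has *order* at most $D$ if it is a sum of functions that each depend on at most $D$ coordinates. The *moments of order $D$* are the numbers $\mathbb E[y^ip(\mathbf x)]$, for $i\in\{0,1,2\}$ and $p$ of order at most $D$.

For binary inputs, order is polynomial degree, and these are the usual mixed moments.

**Definition 2 ($(s,\kappa)$-distribution).** The law of $(\mathbf x,y)$ is an *$(s,\kappa)$-distribution* if $\mathbf x\in Q^d_s$ almost surely and
$$\ln\mathbb E\exp\sum_jt_j(x_j)\le\sum_j\mathbb E\,t_j(x_j)+\kappa\sum_j\mathbb E\,t_j(x_j)^2\tag{2}$$
for all real functions $t_j$ with $t_j(0)=0$ and $|t_j|\le1/\kappa$.

Suppose the features split into independent groups, each with at most $\kappa$ nonzero entries. Then (2) holds, by Cauchy–Schwarz and the inequality $e^Z\le1+Z+Z^2$ for $|Z|\le1$. In particular, *every* distribution on $Q^d_s$ satisfies (2) with $\kappa=s$. The condition weakens as $\kappa$ grows, and we always take $\kappa\ge1/\zeta$. Hence $\rho\kappa\ge1$.

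### B. Roadmap

Let $Tg(\mathbf x)=\mathbb E\,g(\mathbf x*\mathbf z^1)$ be the denoising average. A *wave* is a product $\chi(\mathbf x)=\prod_j\omega_j(x_j)$ with complex $|\omega_j|=1$ and $\omega_j(0)=1$. Define
$$\|g\|_{\mathcal A}=\inf\Big\{\sum_t|c_t|:\ g=\sum_tc_t\chi_t\Big\},$$
where the sums are finite and the $\chi_t$ are waves. This norm is submultiplicative.

Section III shows that a denoised wave has low order, up to exponentially small error. Section IV bounds $\|\cdot\|_{\mathcal A}$ for deep networks. Section V combines the two and gives the matching lower bound. All proofs are in the Appendix.

**Why moments?** The objective is nonconvex in $\mathbf W$. But if every $F_1$ lies near one linear space, a convex problem over that space competes with all networks at once.

## III. Single-layer Networks

In this section $0<\zeta<1$, $\chi$ is a wave and $\tau\ge\ell$.

**Theorem III.1 (One wave, arbitrary data).** *There is a function $p$ of order $O\big((\tau+\sqrt{\rho s\tau})\,\ell^2\big)$ such that $|T\chi-p|\le e^{-\tau}$ on $Q^d_s$.*

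*Remarks:* Gaussian noise damps a high frequency at every input, so high frequencies can be discarded. Masking does not, since it has no effect on features that are already zero. The proof therefore sorts the frequencies by scale and detects, with a low-order function of the input, whether each scale is damped.

**Theorem III.2 (One wave, weakly dependent data).** *There is $D=O(\rho\kappa\tau\ell^5)$ with the following property. For every $(s,\kappa)$-distribution, some $p$ of order at most $D$ satisfies $\|T\chi-p\|_{L^2}\le e^{-\tau}$ and $\sup|p|\le d^{O(D)}$. Given $\kappa$, it depends on the distribution only through the laws of the individual features.*

**Lemma III.3 (1-NN).** *For every real affine form $a$, the functions $\mathbf 1[a(\mathbf x)>0]$, $\mathbf 1[a(\mathbf x)\ge0]$ and $\sigma(a(\mathbf x))$ have norm $\|\cdot\|_{\mathcal A}$ at most $H=O(dq\ln(dq))$.*

*Remarks:* A denoised sigmoid unit therefore has approximate order $\tilde O(1+\sqrt{\rho s})$, whatever its weights. The dependence of both theorems on $\tau$ is mild enough to absorb exponentially large norms, which deep networks require.

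## IV. Multi-layer Networks

**Theorem IV.1 (Norm of an $L$-NN).** *Let $0<\epsilon<1/2$ and*
$$\tau=k\big(L\Lambda+\ln(1/\epsilon)\big).\tag{3}$$
*Fix a network in $\mathcal N$ and its hidden masks, and let $g:Q^d\to[0,1]$ map the masked input to $\hat y$. There is $\tilde g:Q^d\to[0,1]$ with $|g-\tilde g|\le\epsilon$ and $\|\tilde g\|_{\mathcal A}\le e^{O(\tau)}$.*

*Remarks:* This is the only place where the architecture enters the upper bounds. The hidden widths and the box constraint appear only inside logarithms.

## V. Multi-layer with Dropout

### A. Moments and Learning

**Theorem V.1 (Order of a dropout network).** *For $0<\epsilon<1/2$ and $\tau$ as in (3), there is a positive integer*
$$D(\epsilon)=O\Big(\min\big\{\zeta s+\ln\tfrac1\epsilon,\ (\tau+\sqrt{\rho s\tau})\ell^2,\ \rho\kappa\tau\ell^5\big\}\Big)=\tilde O(1+D^*)\tag{4}$$
*with the following property. For every network in $\mathcal N$, every $(s,\kappa)$-distribution and $i\in\{1,2\}$, some real $p_i$ of order at most $D(\epsilon)$ satisfies*
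$$\|F_i-p_i\|_{L^2}\le\epsilon,\qquad |p_i|\le d^{O(D(\epsilon))}\ \text{ on }Q^d_s .$$
*It depends on the distribution only through the laws of the individual features.*

**Corollary V.2 (Moments determine the landscape).** *Let two $(s,\kappa)$-distributions, with objectives $f$ and $f'$, have the same moments of order $D(\epsilon/6)$. Then $|f-f'|\le\epsilon$ throughout $\mathcal N$. In the sigmoid class, agreement up to a suitable order $\tilde O(D^*+L)$ also makes every first partial derivative of $f-f'$ at most $\epsilon$ in magnitude.*

*Remarks:* These moments thus fix the optimal loss of every architecture in the class, and hence which architectures are nearly best. For sigmoid networks they also fix the approximate stationary points studied in [1].

The learning procedure, *moment RSG*, is as follows. Let $D=D(\epsilon/4)$. Let $\boldsymbol\pi(\mathbf x)$ list the indicators $\mathbf 1[x_j=a_j\text{ for all }j\in A]$, for $|A|\le D$ and $a_j\in Q\setminus\{0\}$. Run $N$ projected stochastic gradient steps on $\mathbb E(y-\boldsymbol\theta\cdot\boldsymbol\pi(\mathbf x))^2$ over the box $\|\boldsymbol\theta\|_\infty\le w$, starting from $\boldsymbol\theta^1=0$. Return $\boldsymbol\theta^R$, with $R$ uniform on $\{1,\dots,N\}$.

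**Theorem V.3 (Matching the global optimum).** *There are $w=d^{O(D)}$, $N=(dq)^{O(D)}/\epsilon^2$ and a constant stepsize such that, on every $(s,\kappa)$-distribution,*
$$\mathbb E\big(y-\boldsymbol\theta^R\cdot\boldsymbol\pi(\mathbf x)\big)^2\ \le\ \inf_{\mathcal N}\mathbb E\big(y-F_1(\mathbf x)\big)^2+\epsilon\ \le\ f^*+\epsilon .$$
*The sample size and the number of arithmetic operations are $\exp\tilde O(1+D^*)$.*

*Remarks:* The learner is improper. It trains a linear layer on fixed conjunctions, and does not return weights for the original network. Its objective is a quadratic with $(dq)^{O(D)}$ coefficients, each an expectation of a bounded function. It can therefore also be minimized using statistical queries of tolerance $\epsilon(dq)^{-O(D)}$.

### B. Optimality

A *statistical query* of tolerance $\xi$ returns the mean of a chosen $[-1,1]$-valued function of $(\mathbf x,y)$, with an adversarial error of at most $\xi$.

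**Theorem V.4 (The exponent is sharp).** *There is an absolute constant $C_0$ such that the following holds for both classes. Let $\lambda=\ln(800s)$. Suppose that $L\ge4$, that $\zeta\min(s,\kappa)\ge11\lambda$, and that $m$ (and $w_m$, for sigmoids) is at least $(dL)^{C_0}$. Let $\zeta_2,\dots,\zeta_L\in[1/d,1]$ be arbitrary. Then, for some integer $n\ge D^*/(110\lambda)$:*

1. *Two $(s,\kappa)$-distributions have the same moments of order $n-1$, while $f^*\le1/100$ for one and $f^*\ge1/4$ for the other.*
2. *Suppose an algorithm reaches loss $f^*+1/10$ with probability at least $1/2$ on every $(s,\kappa)$-distribution. If it uses only $N$ statistical queries of tolerance $\xi$, then $N/\xi^2\ge2^{n-1}-16$.*
3. *Any algorithm with this guarantee yields, with polynomial overhead, an algorithm that distinguishes $n$-bit parities with label noise $1/10$ from random labels.*

*Remarks:* The standard algorithm for noisy parity takes time $2^{O(n/\log n)}$ [20]. If that problem needs time $\exp(n/\mathrm{polylog}\,n)$, then moment RSG is optimal among all algorithms, up to polylogarithmic factors in the exponent. Parts 1 and 2 are unconditional.

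All the hard distributions share one known input law, so pretraining on unlabeled data cannot help. The hidden rates appear in neither bound. For this class, denoising the input changes the exponent, and dropping hidden units does not.

### C. Denoising Rate versus Network Structure

**Sparse inputs or large networks.** The term $\zeta s$ counts the surviving features. For binary data with average first moment $\mu_{\mathbf x}$, one may take $s=\min\{d,\lceil d\mu_{\mathbf x}/\epsilon\rceil\}$ in the first two terms of (1). Indeed, by Markov's inequality, discarding denser inputs and clipping predictions to $[0,1]$ costs at most $\epsilon$.

**Thin networks.** The second term improves on the first exactly when $kL<\zeta(1-\zeta)s$. This range is widest at $\zeta=1/2$. Within it, doubling the depth has the same effect on $D^*$ as doubling the rank.

**Weakly dependent features.** The third term does not involve the dimension. For constant $\zeta<1$ and polylogarithmic $\kappa$, $k$ and $L$, learning takes quasi-polynomial time.

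## Appendix: Proofs

We use two elementary facts. First, for $a\ge0$ and an integer $K\ge0$,
$$\sum_{r>K}\frac{a^r}{r!}\le e^{ea-K},\qquad\sum_{r\le K}\frac{a^r}{r!}\le(1+a)^K.\tag{5}$$
Second, let $\mathbf x_B$ be $\mathbf x$ with the coordinates outside $B$ set to zero. Möbius inversion gives
$$g=\sum_Ag_A,\qquad g_A(\mathbf x)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}g(\mathbf x_B).\tag{6}$$
The term $g_A$ depends only on the coordinates in $A$, and vanishes if one of them is zero. Hence $Tg_A=\zeta^{|A|}g_A$. If $g$ has order at most $D$, then $g_A=0$ for $|A|>D$.

### A. Proof of Theorem III.1

Put $v_j=\zeta(\omega_j(x_j)-1)$. Then $|v_j|\le2\zeta$, and at most $s$ of the $v_j$ are nonzero. Since $2\operatorname{Re}v_j=-|v_j|^2/\zeta$,
$$T\chi=\prod_j(1+v_j),\qquad|1+v_j|^2=1-|v_j|^2/\rho.\tag{7}$$

**A cutoff polynomial.** Let $s>12M>0$ and $0<\delta<1/2$. We construct a polynomial $C:[0,s]\to[0,1]$ of degree $O(\sqrt{s/M}\ln(1/\delta))$, with $C\ge1-\delta$ on $[0,M]$ and $C\le\delta$ on $[12M,s]$.

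Let $r=\lfloor\sqrt{s/M}\rfloor$ and write $t=s\sin^2\theta$. Set
$$G(t)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^2=1-\frac2{r^2}\sum_{i,j=1}^r\sin^2\big((i-j)\theta\big).$$
This is a polynomial in $t$ of degree $r-1$, with values in $[0,1]$. The first expression gives $G(t)\le4M/t\le1/3$ for $t\ge12M$. The second, with $|\sin j\theta|\le|j\sin\theta|$, gives $G(t)\ge1-r^2t/(3s)\ge2/3$ for $t\le M$. By Hoeffding's inequality we may take $C(t)=\Pr[\mathrm{Bin}(h,G(t))>h/2]$ with $h=\lceil18\ln(1/\delta)\rceil$.

**Splitting by scale.** Let $I=\lceil\log_2(2s)\rceil$, $\alpha_i=2\zeta2^{-i}$ and $\tau'=\tau+\ln(4I+4)=O(\tau)$. Coordinate $j$ is in band $i<I$ if $\alpha_i/2<|v_j|\le\alpha_i$, and in band $I$ if $0<|v_j|\le\alpha_I$. Its band depends only on $x_j$.

Fix a band and write $\alpha=\alpha_i$. Let $n(\mathbf x)\le s$ be the number of coordinates in the band, which is a function of order one. Let $\Phi$ be the product of $1+v_j$ over the band. Expand this product, and let $P_K$ collect the terms of degree at most $K$ in the $v_j$. Then $P_K$ has order at most $K$, and (5) gives
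$$|\Phi-P_K|\le e^{e\alpha n-K},\qquad|P_K|\le(1+2s)^K.$$
Set $M=8\rho\tau'/\alpha^2$, so that $\alpha\sqrt{sM}=\sqrt{8\rho s\tau'}$.

*Case 1: $i=I$ or $s\le12M$.* Here $\alpha s=O(1+\sqrt{\rho s\tau})$. With $K=\lceil e\alpha s+\tau'\rceil$, the function $P_K$ is within $e^{-\tau'}$ of $\Phi$.

*Case 2: $i<I$ and $s>12M$.* By (7), $|\Phi|\le e^{-\tau'n/M}$. Take $K=\lceil12e\alpha M+\tau'\rceil$ and $\delta=e^{-\tau'}(1+2s)^{-K}$, and approximate $\Phi$ by $C(n)P_K$.

If $n\le12M$, the error is at most $|P_K-\Phi|+(1-C(n))|\Phi|\le2e^{-\tau'}$. For the second term we use $1-C(n)\le\delta$ when $n\le M$, and $|\Phi|\le e^{-\tau'}$ otherwise. If $n>12M$, the error is at most $\delta|P_K|+|\Phi|\le2e^{-\tau'}$.

Since $\alpha\le2\rho$, we have $\alpha M\ge4\tau'$, and so $K=O(\alpha M)$. The order is therefore $O(\sqrt{s/M}\,K\ell)=O(\sqrt{\rho s\tau}\,\ell)$.

Finally, multiply the $I+1=O(\ell)$ approximants. Their orders add. As each $|\Phi|\le1$, the total error is at most $(1+2e^{-\tau'})^{I+1}-1\le e^{-\tau}$. ∎

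### B. Proof of Theorem III.2

Keep the notation of (7). Let $\xi=1/(32\kappa)$, $Y=\sum_j\min\{|v_j|^2/\xi^2,1\}$ and $\bar Y=\mathbb EY$. By (2),
$$\mathbb Ee^{tY}\le e^{(t+\kappa t^2)\bar Y}\qquad(|t|\le1/\kappa).\tag{8}$$
By (7), $|T\chi|^2\le e^{-\xi^2Y/\rho}$. Since $\kappa\xi^2/\rho\le1/2$, (8) gives $\mathbb E|T\chi|^2\le e^{-\xi^2\bar Y/(2\rho)}$. If $\xi^2\bar Y\ge4\rho\tau$, take $p=0$.

Assume from now on that $\xi^2\bar Y<4\rho\tau$. Write $T\chi=\Phi'\Phi''$, where $\Phi'$ collects the *light* factors, those with $|v_j|\le\xi$.

**Light factors.** We have $\Phi'=e^Z$, where $Z=\sum_{\text{light}}\log(1+v_j)$ and $\operatorname{Re}Z\le0$. Each summand has modulus at most $2|v_j|\le2\xi$, and their second moments sum to at most $16\rho\tau$. Apply (2) to $\pm16$ times their real and imaginary parts. Since $4e\sqrt2<16$,
$$\mathbb E\,e^{4e|Z-\mathbb EZ|}\le4e^{4096\rho\kappa\tau}.$$
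Let $p'=e^{\mathbb EZ}\sum_{r\le K}(Z-\mathbb EZ)^r/r!$. By (5), some $K=O(\rho\kappa\tau)$ gives $\|\Phi'-p'\|_{L^4}\le e^{-\tau}/3$. Also $|p'|\le(1+d)^K$.

**Heavy factors.** Let $\mathbf x''$ be $\mathbf x$ with its light coordinates set to zero. Then $\Phi''=T\chi(\mathbf x'')$, and $\mathbf x''$ has at most $Y$ nonzero entries. Put $s'=\min\{d,\lceil C\rho\kappa^2\tau\ell^6\rceil\}$ for a large constant $C$.

Theorem III.1 gives $p_0$ within $e^{-\tau}/6$ of $T\chi$ on $Q^d_{s'}$. Its order is at most $D_0=O(\sqrt C\rho\kappa\tau\ell^5)$, with an implied constant independent of $C$. Delete the terms with $|A|>s'$ from its expansion (6). This does not change $p_0$ on $Q^d_{s'}$. Each remaining term is at most $2^{|A|+1}$ in modulus, so now $|p_0|\le2e^{\ell D_0}$ everywhere.

Set $p''=p_0(\mathbf x'')$, which has order at most $D_0$. For large $C$, (8) with $t=1/\kappa$ gives
$$\Pr[\mathbf x''\notin Q^d_{s'}]\le\exp(-C\rho\kappa\tau\ell^6/2).$$
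On this event, the fourth power of the error is at most $81e^{4\ell D_0}=\exp O(\sqrt C\rho\kappa\tau\ell^6)$. Hence $\|\Phi''-p''\|_{L^4}\le e^{-\tau}/3$ once $C$ is large enough.

Take $p=p'p''$. Since $|\Phi'|,|\Phi''|\le1$, Hölder's inequality bounds the $L^2$ error by $\frac23e^{-\tau}+\frac19e^{-2\tau}\le e^{-\tau}$. The construction used the distribution only through $\bar Y$ and $\mathbb EZ$, which depend only on the laws of the individual features. ∎

### C. Proofs of Lemma III.3 and Theorem IV.1

**Halfspaces.** A halfspace on $Q^d$ is a threshold function of the bits $\mathbf 1[x_j=a]$, $a\ne0$. Every threshold function of $n$ bits can be realized with integer weights of magnitude $2^{O(n\log n)}$ [21]. The halfspace is therefore a threshold of an integer sum $u(\mathbf x)=\sum_ju_j(x_j)\in[-U,U]$, where $u_j(0)=0$ and $\ln U=O(dq\ln(dq))$.

Expand the indicator of the corresponding interval in the characters of $\mathbb Z_{2U+1}$. For $0<|t|\le U$, the $t$-th coefficient is a normalized geometric sum of modulus at most $1/(2|t|)$. Each character of $u(\mathbf x)$ is a wave, so the norm is at most $2+\ln U$. Finally, $\sigma(a)=\int_0^1\mathbf 1[\sigma(a)>t]\,dt$ is an average of halfspaces. This proves Lemma III.3. ∎

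**Polyhedra.** Write $\mathbf W_1=\mathbf V\mathbf U$ with $\mathbf U\in\mathbb R^{k\times d}$. Let $\mathcal P\subseteq\mathbb R^k$ be defined by $n$ strict or weak linear inequalities. We claim that
$$\|\mathbf 1_{\mathcal P}(\mathbf U\mathbf x)\|_{\mathcal A}\le\big((n+2k+1)H\big)^k.\tag{9}$$
We may assume that the function is nonzero, and we discard constant inequalities. The set $\mathbf UQ^d$ is finite. We can therefore add $2k$ bounding inequalities and perturb all offsets without changing the function. This makes $\mathcal P$ a closed, full-dimensional polytope in which no $k+1$ of the defining hyperplanes meet.

The Brianchon–Gram identity [22] states that $\mathbf 1_{\mathcal P}=\sum_F(-1)^{\dim F}\mathbf 1_{K_F}$. The sum is over the nonempty faces, including $\mathcal P$, and $K_F$ is the intersection of the inequalities that are tight on $F$. At most $k$ inequalities are tight on a face, and they determine it. Lemma III.3 and submultiplicativity now give (9).

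We also use the standard bound that $n$ affine forms on $\mathbb R^k$ produce at most $(n+1)^k$ patterns $(\mathbf 1[a_i>0])_{i\le n}$.

**ReLU networks.** Once the activation pattern of the earlier layers is fixed, the arguments of the next layer are affine in $\mathbf U\mathbf x$. So $\mathbb R^k$ splits into at most $(m+1)^{kL}$ polyhedra, each defined by at most $mL$ inequalities. On each of them, $g$ is the sigmoid of an affine form. Thus
$$\|g\|_{\mathcal A}\le(m+1)^{kL}\big((mL+2k+1)H\big)^kH=e^{O(\tau)},$$
and we take $\tilde g=g$. This also covers $L=1$.

**Sigmoid networks.** The output is $(mw_m)^L$-Lipschitz in $\mathbf h^1$ for the maximum norm. Let $M=\lceil(mw_m)^L/\epsilon\rceil$. Define $\tilde g$ by rounding each entry of $\mathbf h^1$ up to a multiple of $1/M$. Then $|g-\tilde g|\le\epsilon$. Moreover, $\tilde g$ is constant on each of at most $(mM+1)^k$ polyhedra, each defined by at most $2m$ inequalities. By (9), $\|\tilde g\|_{\mathcal A}\le e^{O(\tau)}$. ∎

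### D. Proofs of Theorem V.1, Corollary V.2 and Theorem V.3

**Theorem V.1.** The function $F_i$ is the average of $T(g^i)$ over the hidden masks. Averaging preserves all the claimed bounds, so we fix those masks.

For the first term of (4), expand $g^i$ by (6), apply $T$, and keep the terms with $|A|\le K$. On $Q^d_s$ the error is at most
$$\sum_{r>K}\binom sr(2\zeta)^r\le e^{2e\zeta s-K}.$$
This is at most $\epsilon$ for some $K=O(\zeta s+\ln(1/\epsilon))$.

For the other two terms, take $\tilde g$ from Theorem IV.1 with accuracy $\epsilon/4$. Then $|g^i-\tilde g^i|\le\epsilon/2$, and $\tilde g^i=\sum_tc_t\chi_t$ with $\sum_t|c_t|\le e^{C\tau}$. Approximate each $T\chi_t$ within $\epsilon e^{-C\tau}/2=e^{-O(\tau)}$, using Theorem III.1 or Theorem III.2. Sum the approximants and take the real part. The bound on $|p_i|$ follows from uniform closeness to $F_i$ in the first two constructions, and from Theorem III.2 in the third.

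It remains to compare (4) with (1). If $kL\le\zeta s$, then $kL\le\sqrt{\rho skL}$, which absorbs the additive $\tau$. If $kL>\zeta s$, then $D^*=\zeta s$. ∎

**Corollary V.2.** We have $f=\mathbb Ey^2-2\mathbb E[yF_1]+\mathbb EF_2$. Replacing each $F_i$ by $p_i$ changes this by at most $\epsilon/2$. The two distributions share the $p_i$ and the resulting expectations, so $|f-f'|\le\epsilon$.

For the derivatives, enlarge the class to rank $\min(k+1,d)$ and box $w_m+1$, so that any one parameter can move by $h\le1$. By the chain rule, the second derivatives of $f$ and $f'$ in that parameter are at most $M=4L\big(m(w_m+1)\big)^{2L}$ in magnitude. If $|f-f'|\le\epsilon'$ on the enlarged class, Taylor's formula gives
$$|\partial(f-f')|\le2\epsilon'/h+hM.$$
Take $h=\epsilon/(2M)$ and $\epsilon'=\epsilon h/4$. Then $\ln(1/\epsilon')=O(L\Lambda+\ln(1/\epsilon))$, and (4) gives the claimed order. ∎

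**Theorem V.3.** There are $n\le(dq)^D$ features. Fix a network, and take $p_1$ from Theorem V.1 with accuracy $\epsilon/4$. By (6), $p_1=\boldsymbol\theta^*\cdot\boldsymbol\pi$ on $Q^d_s$, with $\|\boldsymbol\theta^*\|_\infty\le w=d^{O(D)}$. Its loss is at most $\mathbb E(y-F_1)^2+3\epsilon/4$.

On the box, every stochastic gradient $\mathbf G^t$ has norm at most $\Gamma=2(1+wn)\sqrt n$. With stepsize $\gamma$,
$$\|\boldsymbol\theta^{t+1}-\boldsymbol\theta^*\|^2\le\|\boldsymbol\theta^t-\boldsymbol\theta^*\|^2-2\gamma\,\mathbf G^t\cdot(\boldsymbol\theta^t-\boldsymbol\theta^*)+\gamma^2\Gamma^2.$$
Take expectations, use convexity and sum over $t$. The expected loss of $\boldsymbol\theta^R$ exceeds that of $\boldsymbol\theta^*$ by at most $w^2n/(2N\gamma)+\gamma\Gamma^2/2$. For the best $\gamma$ this equals $w\Gamma\sqrt{n/N}$, which is at most $\epsilon/4$ for the stated $N$. Finally, $\mathbb E(y-F_1)^2\le f(\mathbf W)$ by Jensen's inequality. ∎

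### E. Proof of Theorem V.4

We encode $\mathbf b\in\{0,1\}^n$ as an input $\mathbf x(\mathbf b)$. For every $S\subseteq[n]$, we then build a network in $\mathcal N$ such that
$$\mathbb E_{\mathbf z}\Big|\hat y-\Big(\sum_{i\in S}b_i\bmod2\Big)\Big|\le\frac1{100}\quad\text{for all }\mathbf b.\tag{10}$$

**Step 1: the encoding.** Let $J=\lfloor L/2\rfloor-1\ge L/5$ and $E=\zeta s/(11\lambda)\ge1$. Set
$$n_0=\min\{kJ,\lfloor E\rfloor\},\qquad t=\Big\lfloor\min\Big\{\frac E{n_0},\ \sqrt{\frac E{n_0(1-\zeta)}},\ \frac{\rho\kappa}{11\lambda}\Big\}\Big\rfloor\ge1,$$
$$n=n_0t,\qquad r=\big\lceil10\lambda\max\{1,t(1-\zeta)\}/\zeta\big\rceil .$$
If $n_0=\lfloor E\rfloor$, then $n\ge E/2$. Otherwise $n_0\ge kL/5$, and $t$ is at least half the displayed minimum. In both cases $n\ge D^*/(110\lambda)$. Also $r\le11\lambda\max\{1,t(1-\zeta)\}/\zeta$, which gives $nr\le s$ and $r\le\kappa$.

Let $\mathbf x(\mathbf b)$ repeat each bit $r$ times and pad with zeros. For uniform $\mathbf b$ and any labels, this is an $(s,\kappa)$-distribution.

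Split $[n]$ into $n_0$ blocks of size $t$. Let $M_j$ be the sum of the $b_i$ with $i\in S$ in block $j$. Let $Y_j\in\{0,\dots,s\}$ be the sum of their surviving copies. Then $Y_j$ is linear in $\mathbf x*\mathbf z^1$ and has law $\mathrm{Bin}(rM_j,\zeta)$. By Bernstein's inequality,
$$\Pr\big[|Y_j-\zeta rM_j|\ge\zeta r/2\big]\le2\exp\Big(-\frac{\zeta r}{8t(1-\zeta)+4/3}\Big)\le2e^{-\lambda}.$$
So, except with probability $1/400$, rounding $Y_j/(\zeta r)$ recovers every $M_j$. Fix an input mask for which this holds.

**Step 2: a circuit that reads $J$ counts from one linear form.** Let $\psi(a)=\sigma(4a)$ or $\psi(a)=\max(a+\frac12,0)$, according to the class. A hidden unit can apply $\psi$ to an affine form. Put $\bar\psi=\psi-\frac12$. In both cases $\psi$ is 1-Lipschitz, and
$$|\bar\psi(a)-a|\le2|a|^3\ \ (|a|\le\tfrac12),\qquad0\le\psi(a)\le e^a\ \ (a\le-1).$$
Let $B=4s+1$, $P=C(dL)^2$ and $c=2P\ge B^2$, where $C$ is a large constant. Our circuit is layered, and holds real *registers* and *bits* of the following kinds.

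- A register in layer 1 holds $\bar\psi$ of a linear form in $\mathbf x*\mathbf z^1$.
- A later register holds $\bar\psi(cu-\theta Y)$. Here $u$ is a register of the previous layer, $Y$ is one of the counts, and $0\le\theta\le1/s$. If $\theta\neq0$, the previous layer must contain the *comparison bits* $\mathbf 1[Y>\nu]$ and $\mathbf 1[Y<\nu]$ for $\nu=0,\dots,s$.
- A bit holds $\mathbf 1[a>0]$. Here $a$ is an affine form in the previous layer, with coefficients of size $P^{O(1)}$, whose value satisfies $|a|\ge1$.

Divide the counts into at most $k$ groups of size $J$, padding with zeros. For one group $Y_1,\dots,Y_J$, put $A_i=\sum_{j\ge i}B^{i-j}Y_j$. Then
$$A_i\in[Y_i,Y_i+\tfrac14],\qquad A_{i+1}=B(A_i-Y_i).$$
The first layer will read only $A_1$ from each group, so its rank is at most $k$.

To extract $Y_j$ we use a separate chain of registers in layers $1,\dots,2j-1$. The chain starts at a tiny amplitude, where $\bar\psi$ is almost linear, and is amplified as the earlier counts are subtracted. Let $\eta_i=c^{-3}(B/c^2)^i$. The chain starts at $\bar\psi(\eta_{j-1}A_1)$. For $i<j$, it applies
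$$u\mapsto\bar\psi(cu)\ \text{ in layer }2i,\qquad u\mapsto\bar\psi(cu-c^2\eta_{j-i}Y_i)\ \text{ in layer }2i+1.$$
If $\bar\psi$ were the identity, it would hold $\eta_{j-i}A_i$ in layer $2i-1$ and $c\eta_{j-i}A_i$ in layer $2i$. With $\nu$ layers of the chain remaining, this ideal value is at most $\mu_\nu=c^{-2-3\nu/4}$, because $A_i\le B\le\sqrt c$.

By induction along the chain, the true value differs from the ideal one by at most
$$c^{-\nu}\sum_{\nu'\ge\nu}16c^{\nu'}\mu_{\nu'}^3\le32c^{-6-\nu}.$$
Indeed, the inherited error is multiplied by $c$ and is then at most $\mu_\nu$. The argument of $\bar\psi$ is thus at most $2\mu_\nu$ in modulus, and $\bar\psi$ adds an error of at most $16\mu_\nu^3$.

All registers therefore lie in $[-\frac14,\frac14]$. The last register of the chain satisfies $c^3u\in[Y_j-\frac18,Y_j+\frac38]$. Comparing it with the half-integers gives the comparison bits of $Y_j$ in layer $2j$, where the later chains need them.

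Copy all comparison bits forward to layer $2J$. Any function of $Y_j$ is affine in its comparison bits, so $\sum_jM_j$ is an affine form in that layer, with coefficients in $\{0,1\}$. Layer $2J+1$ computes the comparison bits of this sum. Its parity is an alternating sum of those bits, and is computed as a bit in layer $2J+2$. Add a copying layer if $L$ is odd. The circuit has size $P^{O(1)}$.

**Step 3: simulating the circuit under dropout.** For the moment, modify $\psi$ to vanish on $(-\infty,-P]$. We maintain two invariants, layer by layer.

- Every circuit value has an *estimate*, affine in the masked outputs of its layer, with error at most $\delta$. The estimate of a zero bit is exactly zero.
- A register with value $u$ has *channels* $H_1,\dots,H_{r'}$, each a sum of masked outputs. Conditionally on the earlier masks, they are independent. Each equals $\frac12+u$ with probability $\zeta'$ and $0$ otherwise, where $\zeta'\ge1/d$ is the rate applied to that layer.

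Choose $\delta=P^{-O(1)}<1/4$ so small that substituting estimates in the form $a$ of any bit gives $|\hat a-a|\le1/2$. The estimate of a register is $(\zeta'r')^{-1}\sum_iH_i-\frac12$. When it is accurate, some channel is nonzero.

A first-layer register uses $r'$ identical units.

A bit uses $r'$ copies of $\psi(2P\hat a)$ in the sigmoid class, and $r'$ copies of the two-unit difference $\psi(2P\hat a)-\psi(2P\hat a-1)$ in the ReLU class. If the bit is $0$, all these units vanish. If it is $1$, each unmasked copy is within $e^{-P}$ of $1$. The estimate is the average of the masked copies, divided by $\zeta'$.

A later register $\bar\psi(cu-\theta Y)$ uses one unit for each triple $(i,\nu,o)$, with $1\le i,o\le r'$ and $0\le\nu\le s$. Let $H_i$ be the channels of $u$, and let hats denote estimates. The unit applies $\psi$ to
$$c\big(H_i-\tfrac12\big)-\theta\nu-4c\Big(\sum_{i'<i}H_{i'}+\hat{\mathbf 1}[Y>\nu]+\hat{\mathbf 1}[Y<\nu]\Big).$$
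When $\theta=0$, the index $\nu$ and the two bits are omitted.

If $H_i$ is the first nonzero channel and $\nu=Y$, this argument is exactly $cu-\theta Y$. Otherwise, either $H_i=0$ or the last bracket is at least $1/4$. The argument is then at most $-c/2=-P$, and the unit vanishes. Define channel $o$ as the sum of the masked outputs over $(i,\nu)$. Exactly one unit in that sum is active, so the second invariant holds.

While the invariants hold, all unit outputs are at most $P^{O(1)}$. Take $r'=P^{O(1)}$ large enough. By Hoeffding's inequality and a union bound, all estimates are then accurate except with probability $1/400$. The output unit is $\sigma(2P\hat a)$, where $a$ is the form of the final parity bit.

Now restore the true $\psi$. All widths, and all absolute row sums of the weight matrices, are at most some $\Gamma=P^{O(1)}$. Each layer multiplies the existing discrepancy by at most $\Gamma$ and adds at most $e^{-P}$. The output's argument thus changes by at most $(\Gamma+1)^Le^{-P}\le1$ for large $C$. On the good events, the output is within $e^{1-P}\le1/400$ of the parity. This proves (10), and the network lies in $\mathcal N$ when $C_0$ is large enough.

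**Step 4: consequences.** Let $\mathbf b$ be uniform. In $\mathcal X_S$, the label is the parity of $\mathbf b$ on $S$. In $\mathcal X_{\rm null}$, it is an independent fair bit. By (10), $f^*\le1/100$ on each $\mathcal X_S$. On $\mathcal X_{\rm null}$, every predictor has loss at least $1/4$.

*Part 1.* Fewer than $n$ coordinates of $\mathbf x$ involve fewer than $n$ bits of $\mathbf b$, and are independent of the full parity. So $\mathcal X_{[n]}$ and $\mathcal X_{\rm null}$ have the same moments of order $n-1$.

*Part 2.* For a query $g$, the difference between its means under $\mathcal X_S$ and $\mathcal X_{\rm null}$ is the Fourier coefficient at $S$ of
$$\mathbf b\mapsto\tfrac12\big(g(\mathbf x(\mathbf b),0)-g(\mathbf x(\mathbf b),1)\big).$$
By Parseval's identity, it exceeds $\xi$ in modulus for at most $\xi^{-2}$ sets $S$. Fix the algorithm's random coins and answer every query according to $\mathcal X_{\rm null}$. These answers are valid for all but $N/\xi^2$ sets.

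Clip the resulting predictor $h$ to $[0,1]$. Its loss on $\mathcal X_S$ is at least $1/4$ plus the Fourier coefficient of $h-\frac12$ at $S$. This loss is at most $1/8$ for at most $16$ sets. Averaging over the coins and over $S$ gives $N/\xi^2+16\ge2^{n-1}$.

*Part 3.* Replace each example $(\mathbf b,y)$ by $(\mathbf x(\mathbf b),y)$. If the labels are a parity with noise $1/10$, then (10) gives $f^*\le0.11$, so the learner reaches loss at most $0.21$. If they are random, every predictor has loss at least $0.25$. Running the learner a constant number of times, and testing its clipped predictions on fresh examples, distinguishes the two cases. ∎
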